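# Exact Randomized p-Values for Elections with a Known Distribution of False-Name Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each voter in a two-alternative election casts an i.i.d. number of votes from a known distribution, and that only the two totals are observed. The significance of the outcome then depends on the unknown number of voters. Waggoner, Xia, and Conitzer therefore report a largest and a smallest p-value, and give no verdict when the two disagree. We show that this gap can be closed exactly. For every vote distribution of finite positive variance, we construct a randomized p-value that is uniform under every tie, is unbiased at every electorate size, and agrees asymptotically with the Gaussian p-value. When votes per voter are bounded, the construction is explicit and the randomization has no more influence than one voter. If the distribution also has span one, no valid test gains more than $O(1/n)$ in power with $n$ voters and a lead of order $\sqrt n$, and none has a better exponential rate in landslides. For almost every bounded distribution, no nontrivial deterministic statistic closes the gap.

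## Introduction

Online elections rarely enforce one vote per person, because identities are cheap (Douceur 2002). One response is to make additional identities useless (Yokoo, Sakurai, and Matsubara 2004), but voting rules with this property are very unresponsive (Conitzer 2008). Waggoner, Xia, and Conitzer (2012), henceforth WXC, proposed to tolerate false names and evaluate the outcome statistically. In their model, a false-name-limiting method determines a distribution $\pi$ of the number of votes per supporter. The designer sees the two totals and tests whether the alternatives have equally many supporters.

There is one null hypothesis for each electorate size. WXC take the supremum and infimum of the resulting p-values, called *max-p* and *min-p*. They divide the margin by a power of the total vote and show that only the square root avoids degeneracy. Even then a gap remains. In their experiment, the 5% test is undecided when this *adjusted margin of victory* lies in $[1.24,1.39]$. With a million votes, this covers all margins from 1240 to 1390.

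How small can a better statistic make the gap, and at what cost in power? One can close it by certifying the apparent winner with probability $2\alpha$, where $\alpha\le 1/2$ is the significance level, and breaking ties at random. But that test has power at most $2\alpha$, even in a landslide.

For Poisson $\pi$ there is a classical answer, which is to condition on the total (Przyborowski and Wilenski 1940) and randomize on the boundary (Lehmann and Romano 2005; Geyer and Meeden 2005). This fails as soon as supporters vote either once or not at all. With $m$ supporters per side and two votes cast, the votes are split with probability $m/(2m-1)$, which depends on $m$. Maximizing over a confidence set (Berger and Boos 1994) gives valid p-values, but generally not uniform ones. Recent work on aggregated discrete data conditions on a latent sufficient statistic (arXiv:2612.08293). Closest in method is Wijsman (1958), who obtains tests of constant size in exponential families by adding a mean-zero differential expression to $\alpha$; see also Linnik (1968). We borrow that idea, together with Stein's (1972) equation. We know of no earlier construction of this kind when the unknown parameter is the number of summands from a general distribution.

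**Our contributions.** We first close the gap. For bounded $\pi$, it suffices to modify the Gaussian threshold test for the adjusted margin within a constant number of votes of its threshold. The size is then exactly $\alpha$ for all electorates at once (Theorem 1). A second construction covers every $\pi$ of finite positive variance, and hence every distribution allowed by WXC (Theorem 2).

We then prove lower bounds. Randomization is necessary for almost every bounded $\pi$ (Theorem 3). For bounded $\pi$ of span one, our test is optimal up to $O(1/n)$ in close elections, even against a designer who is told $n$ (Theorem 4). It also has the optimal exponent in landslides (Theorem 5). By contrast, the lead required by the WXC test can exceed ours by an arbitrarily large factor, for suitable $\pi$ and $\alpha$ (Example 2).

## Preliminaries

The *individual vote distribution* $\pi$ is a known distribution on the nonnegative integers, with mean $\mu$ and variance $0<\sigma^2<\infty$. Put $r=\sigma^2/\mu$. If $\pi$ is bounded, $k<K$ denote the least and greatest points of its support. It has *span one* if the differences between support points have greatest common divisor 1.

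In the *supporter profile* $(a,b)$, alternative $A$ has $a$ supporters, $B$ has $b$, and $n=a+b$. Supporters draw their numbers of votes independently from $\pi$. The totals are $X$ and $Y$, with law $\Pr_{a,b}$. For an outcome $(x,y)$, random or not, write
$$V=x+y,\qquad D=x-y,\qquad t=D/\sqrt{rV},$$
with $t=0$ if $V=0$. The adjusted margin of victory is $\beta=\sqrt r\,t$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

A *p-value* is a random variable $P\in[0,1]$ generated from the outcome and independent coins. It is specified by the tests $\varphi_\alpha(x,y)=\Pr[P\le\alpha\mid x,y]$, and the event $P\le\alpha$ *certifies* $A$ at level $\alpha$. It is *valid* if $\Pr_{m,m}[P\le\alpha]\le\alpha$ for all $m\ge1$ and $\alpha\in(0,1)$. It is *exact* if, for all profiles and all $\alpha\in(0,1)$,
$$\Pr_{a,b}[P\le\alpha]\ \begin{cases}\le\alpha&\text{if }a<b,\\=\alpha&\text{if }a=b,\\\ge\alpha&\text{if }a>b.\end{cases}$$
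If $P$ is exact, the max-p and min-p values of the statistic $-P$ both equal $P$.

## Construction of Exact p-Values

Both constructions add one imaginary supporter to each side. Let $\xi,\eta\sim\pi$ be independent, and define
$$Tf(x,y)=\mathbb E\big[(x\eta-y\xi)\,f(x+\xi,y+\eta)\big].$$
The value $f(0,0)$ always has coefficient zero, and we take it to be 0.

**Lemma 1** *If $f$ is bounded, or if $\pi$ is bounded and $f$ is finite, then*
$$\mathbb E_{a,b}[Tf(X,Y)]=\frac{a-b}{(a+1)(b+1)}\,\mathbb E_{a+1,b+1}[XYf(X,Y)].$$

**Proof:** Let $X'=X+\xi$ and $Y'=Y+\eta$. Then $X\eta-Y\xi=X'\eta-Y'\xi$. Given $(X',Y')$, exchangeability shows that $\xi$ has mean $X'/(a+1)$ and $\eta$ has mean $Y'/(b+1)$. Substituting gives the identity. ■

It is therefore enough to find functions $f_\alpha\ge0$, satisfying the hypothesis of Lemma 1, such that
$$\varphi_\alpha=\alpha+Tf_\alpha\tag{1}$$
is a distribution function in $\alpha$ at every outcome. This last condition is the difficult one.

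### Bounded Vote Distributions

**Theorem 1** *For every bounded $\pi$ there is an exact p-value $P$ with the following properties.*

*(i) There is a deterministic function $F$, nonincreasing in $x$ and nondecreasing in $y$, such that at every outcome*
$$F(x+K,y)\le P\le F(x,y+K).$$

*(ii) For each $\alpha\in(0,1)$ there is a constant $C=C(\pi,\alpha)$ such that $\varphi_\alpha=1$ whenever $D\ge z_\alpha\sqrt{rV}+C$, and $\varphi_\alpha=0$ whenever $D\le z_\alpha\sqrt{rV}-C$.*

That is, the coins matter only when $K$ more votes, the most that one supporter can cast, could change the verdict of $F$.

**Proof:** Let $\Lambda(u)=\ln\mathbb E e^{u\xi}$. It is strictly convex, and $0<\Lambda'<K$. For real $s$, define $c(s)$ by
$$\Lambda(u)+\Lambda(w)=0,\qquad\text{where } u=s-c(s),\quad w=-s-c(s).\tag{2}$$
The left side is strictly decreasing in $c$, nonnegative at $c=0$, and nonpositive at $c=|s|$. So $c$ is well defined, smooth and even, with $0\le c(s)\le|s|$.

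Put $\rho(s)=2/(\Lambda'(u)+\Lambda'(w))$. Differentiating (2) gives
$$u'=\rho\Lambda'(w),\qquad w'=-\rho\Lambda'(u),\qquad c'=\frac{\Lambda'(u)-\Lambda'(w)}{\Lambda'(u)+\Lambda'(w)}.\tag{3}$$
Hence $u$ increases, $w$ decreases, and $c$ is strictly convex with $c''(0)=r$. Both $u$ and $w$ vanish at $s=0$, so one of them is always nonnegative, and $1/K\le\rho\le2/\mu$. Note that $\rho$ is even and $ux+wy=sD-c(s)V$.

Define the possibly infinite quantities
$$S(x,y)=\int_{-\infty}^0e^{ux+wy}\rho\,ds,\qquad \bar S(x,y)=S(y,x),\qquad M=S+\bar S=\int_{-\infty}^{\infty}e^{ux+wy}\rho\,ds.$$

**Lemma 2** *$S(x,y)$ is finite if and only if $Kx>ky$, and in that case $TS(x,y)=1$. Likewise, $\bar S(x,y)$ is finite if and only if $Ky>kx$, and in that case $T\bar S(x,y)=-1$.*

**Proof:** For $s\le0$ we have $2s\le u\le s$ and $w\ge0$. Thus
$$ku+\ln\pi(k)\le\Lambda(u)\le ku,\qquad Kw+\ln\pi(K)\le\Lambda(w)\le Kw.$$
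By (2), $ku+Kw$ is bounded. So for fixed real $x,y$,
$$ux+wy=u\,(x-ky/K)+O(1)\qquad(s\le0).\tag{4}$$
This proves the finiteness criterion.

Suppose $Kx>ky$. The same inequality holds at every $(x+\xi,y+\eta)$, so $TS(x,y)$ is defined. By (2) and (3),
$$\rho\,T[e^{ux+wy}]=\rho\,\big(x\Lambda'(w)-y\Lambda'(u)\big)e^{ux+wy}=\frac{d}{ds}e^{ux+wy}.$$
Integrating over $s\le0$ and using (4) gives $TS=1$. Exchanging the coordinates reverses the sign of $T$, which gives the claim for $\bar S$. ■

Away from the origin, at least one of $S$ and $\bar S$ is finite. There we set
$$F=S/M,\qquad f_\alpha=\min\{(1-\alpha)S,\ \alpha\bar S\},$$
with $F=0$ if $\bar S=\infty$ and $F=1$ if $S=\infty$. The function $S$ is nonincreasing in $x$ and nondecreasing in $y$, and $\bar S$ behaves oppositely. So $F$ has the stated monotonicity. The next lemma supplies the positivity that we need.

**Lemma 3** *If $Kx>ky$ and $Ky>kx$, then $T[M\mathbf 1_{\{F>\lambda\}}](x,y)\ge0$ for every $\lambda$.*

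**Proof:** Draw $s$ with density $e^{ux+wy}\rho/M(x,y)$. Given $s$, draw $i$ and $j$ independently from the tilted distributions $\pi(i)e^{ui-\Lambda(u)}$ and $\pi(j)e^{wj-\Lambda(w)}$. By (2), the pair $(i,j)$ has law
$$\pi(i)\pi(j)\,M(x+i,y+j)/M(x,y).$$
Lemma 2 gives $TM(x,y)=0$, which says that $x\,\mathbb Ej=y\,\mathbb Ei$. Let $U=\mathbf 1_{\{F(x+i,y+j)>\lambda\}}$. Then
$$T[M\mathbf 1_{\{F>\lambda\}}](x,y)=M(x,y)\,\big(x\operatorname{Cov}(j,U)-y\operatorname{Cov}(i,U)\big).$$

We use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance. The variable $U$ is nonincreasing in $i$ and nondecreasing in $j$. By conditional independence,
$$\operatorname{Cov}(j,U\mid s)\ge0\ge\operatorname{Cov}(i,U\mid s).$$
As $s$ increases, $i$ increases stochastically and $j$ decreases stochastically. Hence $\mathbb E[U\mid s]$ and $\mathbb E[j\mid s]$ are nonincreasing in $s$, while $\mathbb E[i\mid s]$ is nondecreasing. The law of total covariance now gives $\operatorname{Cov}(j,U)\ge0\ge\operatorname{Cov}(i,U)$. ■

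We now check at each outcome that (1) is a distribution function supported as in (i). When $Kx>ky$, Lemma 2 allows us to write
$$\varphi_\alpha=T[\alpha S+f_\alpha]=T[\min\{S,\alpha M\}].\tag{5}$$

- Suppose $Kx>ky$ and $Ky>kx$. Then (5) equals $\int_0^\alpha T[M\mathbf 1_{\{F>\lambda\}}]\,d\lambda$. The integrand is nonnegative by Lemma 3, and its integral over $[0,1]$ is $TS=1$. It vanishes for $\lambda\ge F(x,y+K)$, and it equals $TM=0$ for $\lambda<F(x+K,y)$.
- Suppose $Kx>ky$ and $Ky\le kx$. Every coefficient $x\eta-y\xi$ is at least $kx-Ky\ge0$. So (5) is nonnegative, continuous and nondecreasing on $(0,1)$. It tends to 1 as $\alpha\to1$, and it equals 1 when $\alpha\ge F(x,y+K)$. The lower bound in (i) is 0 here.
- The case $Kx\le ky$ and $Ky>kx$ follows from the previous one, because $\varphi_\alpha(x,y)=1-\varphi_{1-\alpha}(y,x)$ and $F(x,y)=1-F(y,x)$.
- At the origin, $\varphi_\alpha=\alpha$, $F(K,0)=0$ and $F(0,K)=1$.

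Thus $P$ exists and satisfies (i). It is exact by Lemma 1.

For (ii), first let $t$ range over a bounded interval, and substitute $s=q/\sqrt{rV}$ in the integrals for $S$ and $M$. By evenness, $c(s)=rs^2/2+O(s^4)$ and $\mu\rho(s)=1+O(s^2)$. For $|q|\le V^{1/5}$, therefore,
$$\mu\rho\,e^{sD-c(s)V}=e^{tq-q^2/2}\big(1+O((q^2+q^4)/V)\big).$$
For $|q|>V^{1/5}$ and large $V$, convexity gives $c(s)V\ge|q|V^{1/5}/3$, so this range contributes $o(1/V)$ to the integrals in $q$. Hence $F=\Phi(-t)+O(1/V)$.

Adding $K$ votes changes $t$ by $O(V^{-1/2})$. So both bounds in (i) equal $\Phi(-t)+O(V^{-1/2})$, uniformly for $|t-z_\alpha|\le1$. This proves (ii) in that range for large $V$. Both bounds are monotone in $D$ for fixed $V$, so (ii) extends to all $D$. Enlarging $C$ covers the finitely many remaining outcomes. ■

**Discussion.** A designer who does not want coins can report $F(x,y+K)$. By (i), it is at most $\alpha$ with probability at most $\alpha$ whenever $a\le b$. It is a ratio of two one-dimensional integrals and requires no search over electorate sizes.

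### General Vote Distributions

The preceding construction uses exponential moments. The gap can be closed without them.

**Theorem 2** *For every $\pi$ with $0<\sigma^2<\infty$ there is an exact p-value $P$ such that, for every $\delta>0$,*
$$\lim_{N\to\infty}\ \sup_{x+y\ge N}\Pr\big[\,|P-\Phi(-t)|>\delta\ \big|\ x,y\,\big]=0.$$

That is, in large elections $P$ is essentially the Gaussian p-value of the adjusted margin.

**Proof:** Let $Z$ be standard normal. For a bounded smooth function $h$ with bounded derivative, put
$$g_h(t)=e^{t^2/2}\int_t^\infty\big(h(q)-\mathbb Eh(Z)\big)e^{-q^2/2}\,dq.$$
This solves Stein's equation $tg_h-g_h'=h-\mathbb Eh(Z)$. It is linear in $h$, and it is nonnegative when $h$ is nondecreasing. In supremum norm, $g_h$, $g_h'$ and $g_h''$ are at most $2\|h'\|$, and also $\|g_h\|\le2\|h-\mathbb Eh(Z)\|$ (Chen, Goldstein, and Shao 2011, Lemma 2.4). Differentiating the equation gives $|tg_h'(t)|\le5\|h'\|$.

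Fix a smooth $\gamma:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $L\ge1$ define
$$G_Lh(x,y)=\frac{\gamma(V/L)\,g_h(t)}{\mu\sqrt{rV}}.$$

**Lemma 4** *There is a nonincreasing function $\epsilon(N)\to0$, independent of $h$ and $L$, such that at every outcome*
$$\big|TG_Lh-\gamma(V/L)\,(h(t)-\mathbb Eh(Z))\big|\le\|h'\|\,\epsilon(\max\{V,L\}).$$

**Proof:** Scale so that $\|h'\|=1$. Write $f=G_Lh$, $N=\max\{V,L\}$ and $J=\xi+\eta$. Since $|D|\le V$, the first and second derivatives of $t$ on the real quadrant are $O(V^{-1/2})$ and $O(V^{-3/2})$. The $j$th derivative of $\gamma(V/L)/\sqrt V$ is $O(V^{-1/2-j})$ and vanishes for $V\le L$. Hence, at all real points that dominate $(x,y)$, the gradient of $f$ is $O(1/N)$ and its Hessian is $O(N^{-3/2})$.

Expand $f(x+\xi,y+\eta)$ to first order. The remainder is $O(\min\{J/N,\,J^2/N^{3/2}\})$, and $|x\eta-y\xi|\le NJ$. In the coordinates $(V,D)$ we obtain
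$$Tf=\mu Df-\sigma^2V\,\partial_Df+(2\mu^2+\sigma^2)D\,\partial_Vf+O\big(\mathbb E[J^2\min\{1,J/\sqrt N\}]\big).$$
The first two terms sum to $\gamma(V/L)(tg_h-g_h')$. The third is $O(N^{-1/2})$, because $\partial_Vt=-t/(2V)$ and both $g_h$ and $tg_h'$ are bounded. The last tends to 0 by dominated convergence. ■

For $j\ge1$, let $h_j(\lambda,t)$ be the density in $\lambda\in[0,1]$ of the following variable. With probability $1/j$ it is uniform. Otherwise, draw $\ell\sim\mathrm{Binomial}(j-1,\Phi(-t))$ and then draw from $\mathrm{Beta}(\ell+1,j-\ell)$. Let $H_j(\alpha,t)$ be its distribution function. We use four properties.

- We have $h_1=1$ and $h_j\ge1/j$, and $A_j=\sup|\partial_t(h_j-h_{j-1})|$ is finite for $j\ge 2$.
- We have $\mathbb Eh_j(\lambda,Z)=1$. Indeed, for $t=Z$ the index $\ell$ is uniform, and the Beta laws are those of the order statistics of $j$ uniform variables.
- $H_j(\alpha,t)$ is nondecreasing in $t$.
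- As $j\to\infty$, the variable concentrates at $\Phi(-t)$, uniformly in $t$, by Chebyshev's inequality.

Choose $L_2\ge1$ and $L_{j+1}\ge2L_j$ so that $(A_2+\dots+A_j)\,\epsilon(L_j)\le4^{-j}$ for all $j\ge2$. Put $\gamma_1=1$ and $\gamma_j=\gamma(V/L_j)$ for $j\ge2$. The weights $\omega_j=\gamma_j-\gamma_{j+1}$ are nonnegative and sum to 1. Define
$$f_\alpha=\sum_{j\ge2}G_{L_j}\big(H_j(\alpha,\cdot)-H_{j-1}(\alpha,\cdot)\big)=\sum_{j\ge2}\frac{\omega_j\,g_{H_j(\alpha,\cdot)}(t)}{\mu\sqrt{rV}}.$$
This function is nonnegative, and $f_0=f_1=0$. The partial sums of both series are uniformly bounded, since $\|g_{H_j(\alpha,\cdot)}\|\le2$. We may therefore apply $T$ term by term. Lemma 4 and Fubini's theorem give
$$\alpha+Tf_\alpha=\int_0^\alpha\Big(\sum_{j\ge1}\omega_jh_j(\lambda,t)+e(\lambda)\Big)d\lambda,\qquad |e(\lambda)|\le\sum_{j\ge2}A_j\,\epsilon(\max\{V,L_j\}).$$

Let $i$ be the largest index with $L_i\le V$, or let $i=1$ if there is none. Then $|e|\le\sum_{j\ge i}4^{-j}<1/i$. Only $\omega_{i-1}$ and $\omega_i$ can be nonzero, so the main term is at least $1/i$. The integrand is thus positive, and it integrates to 1 because $f_1=0$. By Lemma 1 it defines an exact p-value. As $V\to\infty$ we have $i\to\infty$, which gives the stated convergence. ■

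## Limits on Further Improvement

We first show that the coins cannot be removed, even at a single level and even if small electorates are ignored.

**Theorem 3** *Let $\pi$ be bounded, and suppose that its nonzero probabilities $\pi(j)$, $j>k$, are algebraically independent over $\mathbb Q$. If a set $R$ of outcomes has the same probability under $\Pr_{m,m}$ for all sufficiently large $m$, then that probability is 0 or 1.*

The hypothesis holds for almost every distribution with a given finite support. For these, the max-p and min-p values of a deterministic statistic can never coincide at a number in $(0,1)$.

**Proof:** Replace these probabilities by variables $\theta_j$, and replace $\pi(k)$ by $1-\sum_j\theta_j$. Then $\Pr_{m,m}[R]$ becomes a polynomial $Q_m$ with integer coefficients. By algebraic independence, $Q_m$ is the same polynomial $Q$ for all large $m$. At $\theta=0$ the outcome is deterministic. After complementing $R$ if necessary, we have $Q(0)=0$.

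Call a supporter *unusual* if she casts more than $k$ votes. Fix $d$, and set every $\theta_j=1/m$. The numbers of supporters on each side who cast each possible $j>k$ converge to independent Poisson variables of mean 1. So, for large $m$, every outcome attainable with at most $d$ unusual supporters has probability at least some $c_d>0$.

But $Q(1/m,\dots,1/m)\to0$, so for large $m$ the set $R$ contains none of these outcomes. It follows that $Q=Q_m$ has no monomial of degree at most $d$. Since $d$ was arbitrary, $Q=0$. ■

In the rest of this section, $P$ and $\varphi_\alpha$ are those of Theorem 1. We use the following consequence of Richter's (1957) local limit theorem. For a bounded distribution of span one, with mean $\mu$ and variance $\sigma^2$, a sum of $N$ independent copies equals an integer $\mu N+q\sigma\sqrt N$ with probability
$$\frac{\Phi'(q)}{\sigma\sqrt N}\exp\Big(O\Big(\frac{1+|q|^3}{\sqrt N}\Big)\Big),\qquad\text{uniformly for }|q|\le N^{1/6}.\tag{6}$$

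**Theorem 4** *Let $\pi$ be bounded with span one, and fix $\alpha\in(0,1)$ and $0<\delta_1<\delta_2$. Suppose that $\delta_1\sqrt n\le a-b\le\delta_2\sqrt n$, and let $m=\lfloor n/2\rfloor$. Every test $\psi$ with values in $[0,1]$ and $\mathbb E_{m,m}\psi\le\alpha$ satisfies*
$$\mathbb E_{a,b}\,\psi\le\mathbb E_{a,b}\,\varphi_\alpha+O(1/n),$$
*where the constant depends only on $\pi,\alpha,\delta_1,\delta_2$.*

That is, a competitor gains only $O(1/n)$ even if it is tailored to $(a,b)$ and must control its error at just one tie.

**Proof:** Let $p_0$ and $p_1$ be the outcome probabilities under $(m,m)$ and $(a,b)$. Put $z=z_\alpha$ and
$$\zeta=\frac{V-\mu n}{\sigma\sqrt n},\quad\tau=\frac{D}{\sigma\sqrt n},\quad\delta=\frac{\mu(a-b)}{\sigma\sqrt n},\quad W=1+|\zeta|+|\tau|,\quad\kappa=e^{\delta z-\delta^2/2}.$$
Exactness gives $\mathbb E_{m,m}(\psi-\varphi_\alpha)\le0$. As in the Neyman–Pearson lemma,
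$$\mathbb E_{a,b}(\psi-\varphi_\alpha)\le\sum_{x,y}(\psi-\varphi_\alpha)(p_1-\kappa p_0).\tag{7}$$
By Hoeffding's inequality, outcomes with $W>\ln n$ contribute $O(1/n)$. For the other outcomes, applying (6) to both totals gives
$$p_0=O\big(n^{-1}e^{-(\zeta^2+\tau^2)/2}\big),\qquad\ln\frac{p_1}{\kappa p_0}=\delta(\tau-z)+O(W^3/\sqrt n).$$
Also, $D-z\sqrt{rV}=\sigma\sqrt n\,(\tau-z)+O(W)$.

Take a sufficiently large constant $C'$. If $\tau-z>C'W^3/\sqrt n$, then $p_1>\kappa p_0$, and $\varphi_\alpha=1$ by Theorem 1(ii). If $\tau-z<-C'W^3/\sqrt n$, then $p_1<\kappa p_0$ and $\varphi_\alpha=0$. In both cases the summand in (7) is nonpositive.

For the remaining outcomes, $\tau$ is bounded, so $W=O(1+|\zeta|)$. For each $V$ there are $O((1+|\zeta|)^3)$ such outcomes, and each satisfies
$$|p_1-\kappa p_0|=O\big(n^{-3/2}(1+|\zeta|)^3e^{-\zeta^2/2}\big).$$
Since $\sum_V(1+|\zeta|)^6e^{-\zeta^2/2}=O(\sqrt n)$, their total is $O(1/n)$. ■

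In a landslide, the power at a fixed level tends to 1. We then compare the rates at which p-values vanish, following Bahadur (1967). Recall the function $c$ from (2).

**Theorem 5** *Let $\pi$ be bounded with span one. Fix $\theta\in(1/2,1)$ with $k\theta<K(1-\theta)$. Let $a=\lfloor\theta n\rfloor$, $b=n-a$ and*
$$I=\mu\max_s\{(2\theta-1)s-c(s)\}.$$
*For every $\varepsilon>0$ and every valid p-value $P'$, as $n\to\infty$,*
$$\Pr_{a,b}[P\le e^{-(I-\varepsilon)n}]\to1,\qquad\Pr_{a,b}[P'\le e^{-(I+\varepsilon)n}]\to0.$$

That is, no valid p-value accumulates evidence at a faster exponential rate than $P$. The condition $k\theta<K(1-\theta)$ is automatic when $\pi(0)>0$.

**Proof:** The function being maximized equals $\theta u+(1-\theta)w$. By (4) and its mirror image, it tends to $-\infty$ as $s\to\pm\infty$. So it has a maximizer $s^*$.

The pair $(X,Y+K)/n$ converges in probability to $\mu(\theta,1-\theta)$. Integrating over a small neighborhood of $s^*$ shows that $M(X,Y+K)\ge e^{(I-\varepsilon/2)n}$ with probability tending to 1. Since $c\ge0$, we also have $S\le2/\mu$ at every outcome with $D\ge1$. The first claim follows from $P\le F(X,Y+K)$.

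For the second claim, evaluate $u$ and $w$ at $s^*$. By (3), $\theta\Lambda'(w)=(1-\theta)\Lambda'(u)$. Let $m=\lfloor\mu\theta n/\Lambda'(u)\rfloor$. Let $\tilde p$ be the law of the totals with $m$ supporters per side, where $\pi$ is tilted by $u$ for $A$ and by $w$ for $B$. Its mean is $(\mu a,\mu b)+O(1)$, and (2) gives
$$\Pr_{m,m}[(x,y)]=e^{-ux-wy}\,\tilde p(x,y).$$

Fix $C$, and let $\mathcal B$ be the set of outcomes within distance $C\sqrt n$ of $(\mu a,\mu b)$. On $\mathcal B$ we have $ux+wy=In+O(\sqrt n)$. Applying (6) to the tilted distributions gives $\tilde p=\Omega(1/n)$ there. So, for large $n$, each point of $\mathcal B$ has probability at least $e^{-(I+\varepsilon/2)n}$ under this tie.

Let $\psi(x,y)=\Pr[P'\le e^{-(I+\varepsilon)n}\mid x,y]$. Validity forces $\sum_{\mathcal B}\psi\le e^{-\varepsilon n/2}$. By Chebyshev's inequality,
$$\mathbb E_{a,b}\,\psi\le e^{-\varepsilon n/2}+\sigma^2/C^2.$$
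Let $n\to\infty$ and then $C\to\infty$. ■

## Examples

The first example allows exactness to be checked by hand.

**Example 1** Let $\pi(0)=\pi(1)=1/2$. Equation (2) reads $(1+e^u)(1+e^w)=4$, and integration gives
$$S(1,1)=4\ln2,\qquad S(2,1)=4-4\ln2,\qquad S(1,2)=8-4\ln2.$$
Put $q=F(2,1)=(1-\ln2)/(3-2\ln2)\approx0.19$. The conditional densities of $P$ are as follows.

| Outcome | $(0,q)$ | $(q,\tfrac12)$ | $(\tfrac12,1-q)$ | $(1-q,1)$ |
|---|---|---|---|---|
| $(0,0)$ | $1$ | $1$ | $1$ | $1$ |
| $(1,0)$ | $3$ | $2\ln2$ | $0$ | $0$ |
| $(0,1)$ | $0$ | $0$ | $2\ln2$ | $3$ |
| $(1,1)$ | $0$ | $3-2\ln2$ | $3-2\ln2$ | $0$ |

With one supporter per side, the four outcomes are equally likely. Every column sums to 4, so $P$ is uniform. ■

The second example shows how much the max-p test of WXC can lose.

**Example 2** For $K\ge2$, let $\pi(0)=1/2$, $\pi(1)=1/2-K^{-2}$ and $\pi(K)=K^{-2}$. Then $r\le3$. Take $\alpha=1/(4K^2)$.

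With one supporter per side, the outcome $(K,0)$ has probability $2\alpha$ and adjusted margin $\sqrt K$. Hence the max-p test never certifies an outcome with $\beta\le\sqrt K$, however many votes are cast. By Theorem 1(ii), our threshold for $\beta$ tends to
$$z_\alpha\sqrt r\le\sqrt{6\ln(1/\alpha)}=\sqrt{12\ln(2K)}.$$
If $(a-b)/\sqrt n\to\delta$ as $n\to\infty$, then $\beta$ converges to a normal variable with mean $\delta\sqrt\mu$. So, to reach power $1/2$ in large elections, the max-p test needs a lead at least $\sqrt{K/(12\ln(2K))}$ times ours. This factor is unbounded in $K$. ■

## Future Work

Theorem 3 shows that deterministic statistics generically leave a gap, but it does not say how fast the best gap can shrink when small electorates are excluded. We also do not know whether the randomization can be confined to a bounded band of margins when $\pi$ is heavy-tailed. Finally, our p-values use the exact distribution $\pi$, whereas Lemma 1 uses only exchangeability within each side. It may therefore be useful for models in which voters' numbers of identities are correlated.
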